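# Nonlinear Momentum Smooths Gradient Equilibrium at No Cost in Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online correction to a black-box predictor should remove bias, vary smoothly, and preserve accuracy. Momentum was recently shown to reconcile the first two goals, formalized as gradient equilibrium and a penalty on second differences of the iterates. We determine what is possible when regret is added as the third criterion. Suppose the running sum of gradients must have norm at most $B$. For strongly convex losses, we give a nonlinear heavy ball method whose long-run average regret and average second difference are both $O(1/B^2)$. Neither rate can be improved, even if the other criterion is dropped. Nonlinearity is essential: every linear momentum method that is this smooth has constant worst-case average regret on squared loss. We also determine, up to constant factors, the three-way Pareto frontier for differences of every order $k\ge2$. Smoothing stops being free when $k\ge3$. For deterministic algorithms, it also stops being free under adversarial quantile loss, or when the penalty is imposed on every round.

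## 1 Introduction

Iterates $\theta_t$ satisfy *gradient equilibrium* (GEQ) for losses $\ell_t$ with subgradients $g_t$ if

$$\frac1T\sum_{t=1}^T g_t(\theta_t)\to0 .$$

This criterion is due to Angelopoulos et al. (2025). When $\theta_t$ is an additive correction to a black-box forecast, it expresses unbiasedness under squared loss and correct coverage under quantile loss. For these losses, gradient descent keeps the running sum of gradients within a budget $B$, which gives GEQ error $B/T$. Its second differences, however, can be of order $1/B$.

Romano et al. (2026) showed that momentum gives much smoother paths. For univariate Lipschitz restorative losses, their bounds for heavy ball reduce the average second difference to order $1/B^2$. They asked whether some other method does better, and how to treat non-Lipschitz losses, on which heavy ball can diverge in their experiments.

Neither criterion says whether the corrected forecast is any good. Momentum smooths by reacting late, and a late correction can increase the error it was meant to remove. This paper asks how much accuracy must be given up to obtain both gradient equilibrium and smoothness.

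The answer depends on whether the method is linear. Take squared loss and any method in the generalized momentum class of Romano et al., with arbitrary time-varying weights. If its average second difference is $O(1/B^2)$, then on some sequence it increases the mean squared error by a *constant*, however large $B$ is. We construct a nonlinear method that is equally smooth and has long-run average regret $O(1/B^2)$. The budget alone already forces that much regret, so smoothing costs nothing beyond a constant factor.

For example, with $B=\sqrt T$ our method has GEQ error $1/\sqrt T$, total regret $O(\log T)$, and total second-order variation $O(\log^2T)$. For every linear method with the same budget, the product of the worst-case values of the last two quantities is $\Omega(T)$.

The table gives the order of the least attainable smoothness penalty at long horizons, given budget $B$ and average regret $r$ below a small constant.

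| Loss | Algorithms | Penalty | Least penalty | Range of $r$ |
|---|---|---|---|---|
| squared | all | average $k$th difference | $B^{-k}r^{1-k/2}$ | $r\gtrsim B^{-2}$ |
| squared | linear | average $k$th difference | $B^{-k}r^{1-k}$ | $r\gtrsim B^{-1}$ |
| quantile | deterministic | average $k$th difference | $B^{-k}r^{1-k}$ | $r\gtrsim B^{-1}$ |
| squared | deterministic | largest second difference | $B^{-2}\log^2(1/r)$ | $r\gtrsim B^{-2}\log^2B$ |

The dependence on $r$ disappears only in the first row, at $k=2$.

**Contributions summary.**

- We introduce a heavy ball method whose step size and momentum adapt to the size of its own corrections (Section 2).
- We bound its GEQ error, regret and smoothness simultaneously. The bounds are dimension-free and cover strongly convex losses that are only locally Lipschitz (Section 3).
- We prove matching lower bounds, and show that the nonlinearity, the curvature and the averaging in the penalty are each needed (Section 4).

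**Related work.** The closest work is Romano et al. (2026), from which we take the smoothness penalty and the class of generalized momentum methods. It does not bound regret, and it has no lower bounds over classes of algorithms. Gradient equilibrium generalizes online conformal prediction (Gibbs and Candès, 2021) and is equivalent to Blackwell approachability (Lee et al., 2026). It neither implies nor follows from sublinear regret (Angelopoulos et al., 2025).

Gui et al. (2026) and Liu (2026) quantify the statistical cost of hard coverage constraints on i.i.d. data. Liu uses a barrier controller whose per-round cost is the inverse square of the barrier width, a law also known in queueing (Berry and Gallager, 2002). These works impose no smoothness constraint. Regret under limits on switches or on first-order movement is studied by Chen et al. (2020), Sherman and Koren (2021), and Wang et al. (2021), without gradient equilibrium or higher differences. Adversaries that repeat a loss over a block of rounds are standard in that literature.

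Several of our other tools have precedents. The lower bound for linear methods is a finite-horizon form of the waterbed effect in feedback control (Bode, 1945; see Iglesias, 2001, for time-varying systems). Playing a rapidly growing function of a gradient sum, so as to lose little against zero, appears in Kapralov and Panigrahy (2011). Adding the outputs of two online learners is used by Cutkosky (2019). Our scale update resembles the second-moment average of Adam (Kingma and Ba, 2015), and its role as an adaptive friction resembles the Nosé–Hoover thermostat (Hoover, 1985).

## 2 Linear and nonlinear momentum methods

At round $t$ the learner plays $\theta_t\in\mathbb R^d$ and observes $g_t=g_t(\theta_t)$. Write $S_t=\sum_{i<t}g_i$ and $\Delta\theta_t=\theta_t-\theta_{t-1}$, with $\theta_t=\theta_1$ for $t\le0$. Norms are Euclidean. Comparators lie in a closed convex subset $U$ of the unit ball, with $0\in U$. Define

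$$\mathrm{Reg}_T(u)=\sum_{t=1}^T\big(\ell_t(\theta_t)-\ell_t(u)\big),\qquad \mathrm{Pen}_T^k=\sum_{t=1}^T\|\Delta^k\theta_t\|.$$

For $k=2$ this is the penalty of Romano et al., apart from normalization and the start-up term $\|\theta_2-\theta_1\|$. We always take $k,B,T\ge2$.

**Linear momentum.** A generalized momentum method has updates

$$\theta_{t+1}=\theta_t-\sum_{i\le t}\gamma_{ti}\,g_i, \tag{GMM}$$

with weights fixed in advance. Heavy ball, started at zero, is an example. It can be written as a moving average of a gradient descent target (Sebbouh et al., 2021):

$$z_t=-\eta S_t,\qquad \theta_t=\beta\theta_{t-1}+(1-\beta)z_t .$$

**Nonlinear momentum.** We keep this form and change its two parameters. The step size grows as $S_t$ nears the budget. Both the step size and the memory $1/(1-\beta)$ are proportional to a running scale $\sigma_t$. The result is added to a slowly converging center $b_t$.

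> **Algorithm 1.** *Input:* budget $B$, order $k$, integer window $m\ge1$, and constants $L\ge1$, $\mu\in(0,1]$.
>
> Set $A=10^4L/\mu$, $\varepsilon=ALkm/B$ and $\alpha=1/(B^2\log B)$. Let $K$ be the $(k-2)$-fold convolution of the uniform distribution on $\{0,\dots,m-1\}$. Start from $S_1=b_1=0$, $\sigma_1=\varepsilon$, and $v_t=0$ for $t\le0$. For $t=1,2,\dots$:
>
> 1. Set $\displaystyle \varphi_t=\frac1{1-\|S_t\|^2/B^2},\qquad z_t=-\frac{\sigma_t\varphi_t}{B}S_t,\qquad \beta_t=1-\frac{AL}{B\sigma_t}$.
> 2. Set $v_t=\beta_tv_{t-1}+(1-\beta_t)z_t$ and $x_t=\sum_jK_jv_{t-j}$.
> 3. Play $\theta_t=b_t+x_t$, observe $g_t$, and set $S_{t+1}=S_t+g_t$.
> 4. Set $\sigma_{t+1}^2=(1-\alpha)\sigma_t^2+\alpha(\|z_t\|^2+\varepsilon^2)$.
> 5. Set $b_{t+1}=\Pi_U\big(b_t-(g_t-\mu x_t)/(\mu t)\big)$, where $\Pi_U$ is projection onto $U$.

For $k=2$ we take $m=1$, and then $x_t=v_t$.

**Comparison to heavy ball.** The following heuristic explains the design. A momentum method pays regret of order (step size) × (memory) per round. Its second differences have order (step size)/(memory). Treating $L$ as a constant, the effective step size of Algorithm 1 is about $\sigma_t\varphi_t^2/B$ and its memory is about $B\sigma_t/A$.

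The product is $(\sigma_t\varphi_t)^2/A$. On average this is a small multiple of $\|x_t\|^2+\varepsilon^2$, and strong convexity refunds $\mu\|x_t\|^2/2$. The ratio is $A\varphi_t^2/B^2$, in which the scale has canceled. Step 4 keeps the average of $\varphi_t^2$ bounded. In short, the method uses a long memory only when its corrections are large enough to pay for it.

## 3 Gradient equilibrium, regret and smoothness together

### 3.1 Preliminaries

We use two assumptions, stated in normalized units. Both concern only a bounded region.

**Assumption 3.1 (restorativity).** For all $t$, we have $\|g_t(\theta)\|\le L$ whenever $\|\theta\|\le7$. Also, $g_t(u+x)^\top x\ge1$ whenever $u\in U$ and $3\le\|x\|\le6$.

**Assumption 3.2 (curvature).** For all $t$, all $u\in U$ and all $\|\theta\|\le7$,

$$\ell_t(\theta)-\ell_t(u)\le g_t(\theta)^\top(\theta-u)-\frac\mu2\|\theta-u\|^2 .$$

Squared loss $\frac12\|y_t-\theta\|^2$ with $\|y_t\|\le1$ satisfies both, with $L=8$, $\mu=1$ and $U$ the unit ball.

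So does any $\mu_0$-strongly convex family whose subgradients are uniformly bounded on each ball, after rescaling. Let $G_0>0$ bound the subgradients at zero, and let $G_1\ge G_0$ bound them on the ball of radius $G_0/\mu_0$. Replace $\ell_t(\theta)$ by $\ell_t(a\theta)/(\mu_0a^2)$ with $a=G_1/\mu_0$, and let $U$ be the ball of radius $G_0/G_1$. The new losses are $1$-strongly convex and have subgradients of norm at most $1$ on $U$, which gives both assumptions. Moreover, $U$ contains the best fixed point in hindsight.

Below, $C$ and $c$ denote positive constants that may change from line to line. They depend only on $k,L,\mu$ and, for quantile loss, the level $\tau$. All proofs are in the appendix.

### 3.2 Main result

**Theorem 3.3.** *Run Algorithm 1 with $B\ge ALkm$. Under Assumption 3.1, for every $T$,*

$$\Big\|\sum_{t=1}^Tg_t\Big\|<B,\qquad \mathrm{Pen}_T^k\le \frac{C}{m^{k-2}}\Big(\frac T{B^2}+\log^2B\Big)+C\log T .$$

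*If Assumption 3.2 also holds, then for every $u\in U$,*

$$\mathrm{Reg}_T(u)\le C\Big(\frac{m^2T}{B^2}+\log T\Big).$$

With $k=2$ and $m=1$, the average regret and the average penalty are both $O(1/B^2)$ once $T\ge B^2\log^2B$. Taking $B=\sqrt T$, for $T$ large enough, gives the logarithmic bounds quoted in the introduction.

The theorem also covers the asymmetric quadratic losses on which Romano et al. observe heavy ball to diverge.

### 3.3 Calibration

Quantile loss is $\psi_\tau(y_t-\theta)$, where $\psi_\tau(v)=\max\{\tau v,(\tau-1)v\}$ and $\tau\in(0,1)$. We use the subgradient $\mathbb I\{y_t\le\theta\}-\tau$ and write $\kappa=\min\{\tau,1-\tau\}$. This loss has no curvature, but noise in the responses supplies it.

**Corollary 3.4.** *Fix $\nu\in(0,1/2]$. Run Algorithm 1 on the losses $\psi_\tau(y_t-\theta)/\kappa$, with $U=[-1/2,1/2]$, $L=1/\kappa$, $\mu=\nu/225$ and $B\ge ALkm$. The gradient and smoothness bounds of Theorem 3.3 hold for every sequence $y_t\in[-1,1]$. If, given the past, each $y_t$ has density at least $\nu$ on $[-1,1]$, then the regret bound holds in expectation for each fixed $u\in U$.*

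Subject to this lower bound on the density, the conditional laws may change arbitrarily over time.

## 4 The GEQ–regret–smoothness Pareto frontier

In this section, squared and quantile losses are univariate, with $y_t\in[-1,1]$ and $U=[-1,1]$. Algorithms may know $T$ and may use all past responses.

We say that an algorithm *attains* $(B,r,s)$ if, on every sequence,

$$\max_{t\le T+1}\|S_t\|\le B,\qquad \max_{u\in U}\mathrm{Reg}_T(u)\le rT,\qquad \mathrm{Pen}_T^k\le sT .$$

All our lower bounds use only the comparator $u=0$. They therefore measure harm relative to the uncorrected forecast.

### 4.1 Arbitrary algorithms

**Theorem 4.1.** *Let $T\ge8B^2$. If an algorithm attains $(B,r,s)$ for squared loss, then $s\ge\frac14(4B)^{-k}$, and*

$$r+(m-1)^ks\ge\Big(\frac m{18B}\Big)^2\qquad\text{for every integer }1\le m\le B .$$

*The same holds for randomized algorithms that only guarantee $\mathbb ES_t^2\le B^2$ for $t\le T+1$, $\mathbb E\,\mathrm{Reg}_T(0)\le rT$, and $\mathbb E\,\mathrm{Pen}^k_T\le sT$ on each fixed sequence.*

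At $k=2$, this gives $r\ge c/B^2$ whatever $s$ is, and $s\ge c/B^2$ whatever $r$ is. Algorithm 1 meets both bounds at once.

### 4.2 Linear momentum

Call an algorithm *linear* if $\theta_t=c_t+\sum_{j<t}H_{tj}y_j$ with fixed coefficients. On squared loss, every instance of (GMM) is linear, by induction on $t$. This includes gradient descent, heavy ball and Nesterov momentum with arbitrary predetermined schedules.

**Theorem 4.2.** *Let $T\ge4(k+1)B$. If a linear algorithm attains $(B,r,s)$ for squared loss, then*

$$r\ge\frac cB\qquad\text{and}\qquad r^{k-1}s\ge\frac c{B^k}.$$

The budget forces a linear method to suppress errors at frequencies below about $1/B$. By Jensen's formula, it must then amplify errors at other frequencies. Smoothness confines this amplification to a narrow band, so the amplification must be large there.

### 4.3 Quantile loss

Without curvature, nonlinear deterministic methods face the same tradeoff.

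**Theorem 4.3.** *Let $T\ge16B^2/\kappa^2$. If a deterministic algorithm attains $(B,r,s)$ for quantile loss, then*

$$r+(m-1)^ks\ge\frac{\kappa^2m}{64B}\qquad\text{for every integer }1\le m\le B .$$

A simple instance of (GMM) matches the last two theorems.

**Proposition 4.4.** *Let $km\le B/16$, and let $K'$ be the $(k-1)$-fold convolution of the uniform distribution on $\{0,\dots,m-1\}$. For both squared and quantile loss, the iterates $\theta_t=-\frac2B\sum_jK'_jS_{t-j}$ attain*

$$\Big(B,\ \frac{Cm}B+\frac BT,\ \frac C{Bm^{k-1}}\Big).$$

### 4.4 The frontiers

**Corollary 4.5.** *Let $T\ge B^{k+1}$, and let $s^\star$ be the infimum of the $s$ for which $(B,r,s)$ is attainable.*

1. *For squared loss and arbitrary algorithms, $s^\star\asymp B^{-k}r^{1-k/2}$ when $C/B^2\le r\le c$.*
2. *For squared loss and linear algorithms, $s^\star\asymp B^{-k}r^{1-k}$ when $C/B\le r\le c$.*
3. *For quantile loss and deterministic algorithms, $s^\star\asymp B^{-k}r^{1-k}$ when $C/B\le r\le c$.*

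*In each case, the lower end of the range is the least attainable regret, up to a constant factor.*

Algorithm 1 may make occasional sharp turns when $S_t$ is near the budget. Forbidding them costs a squared logarithm.

**Theorem 4.6.** *Let $C(\log B/B)^2\le r\le c$ and $T\ge B^4$. Under Assumptions 3.1 and 3.2, there is a deterministic algorithm with budget $B$, average regret at most $r$, and*

$$\max_{t\le T}\|\Delta^2\theta_t\|\le C\,\frac{\log^2(1/r)}{B^2}.$$

*For squared loss, every deterministic algorithm with this budget and regret has $\max_{t\le T}|\Delta^2\theta_t|\ge c\log^2(1/r)/B^2$ on some sequence.*

## 5 Discussion

For debiasing, the tradeoff between second-order smoothness and accuracy comes from linearity. It disappears once the momentum parameter responds to the size of the correction. For adversarial calibration, the tradeoff holds for all deterministic algorithms, but noise in the responses removes it in the sense of Corollary 3.4.

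Our results concern worst-case rates. The constant $A$ was chosen to keep the proofs short and is far too conservative for practice, and we have not evaluated the method empirically. It remains open whether randomization improves on Theorems 4.3 and 4.6. Another open case is debiasing over overlapping groups, where each loss is curved in only one direction.

## A Proofs for Section 3

Put $M=km$, so that $K$ is supported on $\{0,\dots,M-1\}$. The first two lemmas are stated abstractly because Theorem 4.6 uses them too.

### A.1 Bound between target and smoothed iterates

**Lemma A.1.** *Let $z_1=0$, $w_i>0$ and $0<\lambda_i\le1/(AM)$. Let $v_i=v_{i-1}+A\lambda_i(z_i-v_{i-1})$, with $v_i=0$ for $i\le0$, and let $x_t=\sum_jK_jv_{t-j}$. Suppose that for all $1\le i<t$,*

$$\|z_{i+1}-z_i\|\le9\lambda_iw_i^2,\qquad\Big|\frac{w_{i+1}}{w_i}-1\Big|\le72\lambda_i,\qquad\Big|\frac{\lambda_{i+1}}{\lambda_i}-1\Big|\le18\lambda_i. \tag{1}$$

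*Then $\|x_t-z_t\|\le54w_t^2/A$, and $\|\Delta^2v_{i+1}\|\le55A(\lambda_iw_i)^2$ for all $1\le i<t$.*

*Proof.* Let $e_i=z_i-v_{i-1}$. Then $e_1=0$ and $e_{i+1}=(1-A\lambda_i)e_i+z_{i+1}-z_i$. We claim that $\|e_i\|\le18w_i^2/A$ for $i\le t$. Indeed, by induction,

$$\|e_{i+1}\|\le\frac{18}A\Big(1-\frac{A\lambda_i}2\Big)w_i^2\le\frac{18}A(1-144\lambda_i)w_i^2\le\frac{18}Aw_{i+1}^2 .$$

Hence $\|\Delta v_i\|=A\lambda_i\|e_i\|\le18\lambda_iw_i^2$.

For $t-M<i\le t$ with $i\ge1$, we have $w_t^2\ge(1-144/(AM))^Mw_i^2\ge w_i^2/2$. So $\|v_{t-j}-v_t\|\le36w_t^2/A$ for $0\le j<M$. Together with $\|v_t-z_t\|\le\|e_t\|$, this gives the first bound.

For the second, write

$$\Delta^2v_{i+1}=A\lambda_{i+1}(e_{i+1}-e_i)+A(\lambda_{i+1}-\lambda_i)e_i .$$

Here $\lambda_{i+1}\le2\lambda_i$ and $\|e_{i+1}-e_i\|\le27\lambda_iw_i^2$. The norm is therefore at most $(54A+324)\lambda_i^2w_i^2\le55A\lambda_i^2w_i^2$. ∎

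### A.2 Bound on the regret

**Lemma A.2.** *Let $\theta_t=b_t+x_t$, where $b_t$ follows step 5 with $\mu t$ replaced by $\mu(t+N_0)$ for some $N_0\ge0$. Suppose that $w_t\le9$, $\|x_t\|\le6$, $\|g_t\|\le L$ and $\|x_t-z_t\|\le54w_t^2/A$ for all $t\le T$, and that*

$$\sum_{t=1}^Tg_t^\top z_t\le\frac{6L}A\sum_{t=1}^Tw_t^2,\qquad\sum_{t=1}^Tw_t^2\le3\sum_{t=1}^T\|z_t\|^2+\varepsilon^2T. \tag{2}$$

*Then for every $u\in U$,*

$$\sum_{t=1}^T\Big(g_t^\top(\theta_t-u)-\frac\mu2\|\theta_t-u\|^2\Big)\le\varepsilon^2T+\frac{N_0}2+C\log T. \tag{3}$$

*Proof.* Since $w_t\le9$, we have $\|x_t-z_t\|\le w_t/20$, and so $\|z_t\|^2\le2\|x_t\|^2+w_t^2/200$. The second inequality in (2) then gives $\sum w_t^2\le7\sum\|x_t\|^2+2\varepsilon^2T$. The first gives

$$\sum g_t^\top x_t\le\frac{60L}A\sum w_t^2=0.006\,\mu\sum w_t^2\le\frac\mu2\sum\|x_t\|^2+\varepsilon^2T .$$

Let $q_t(u)=g_t^\top(u-\theta_t)+\frac\mu2\|u-\theta_t\|^2$. The last display says that $-\sum q_t(b_t)\le\varepsilon^2T$, while the left side of (3) is $-\sum q_t(u)$.

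Step 5 is projected gradient descent on the $\mu$-strongly convex functions $q_t$, and $\|\nabla q_t(b_t)\|=\|g_t-\mu x_t\|\le L+6$. As in Hazan et al. (2007), expanding $\|b_{t+1}-u\|^2$ gives

$$q_t(b_t)-q_t(u)\le\frac\mu2(t+N_0-1)\|b_t-u\|^2-\frac\mu2(t+N_0)\|b_{t+1}-u\|^2+\frac{(L+6)^2}{2\mu t}.$$

Summing over $t$ proves (3). ∎

### A.3 Proof of Theorem 3.3

Define

$$w_t=\sigma_t\varphi_t,\qquad\lambda_t=\frac L{B\sigma_t},\qquad\delta_t=\lambda_tw_t=\frac{L\varphi_t}B .$$

The hypothesis on $B$ gives $\varepsilon\le1$ and $B\ge10^4L^2$. Step 4 keeps $\sigma_t\ge\varepsilon$, so $\lambda_t\le1/(AM)$. Also $1-\beta_t=A\lambda_t$.

Whenever $\|S_t\|<B$, we have $\|z_t\|^2=\sigma_t^2(\varphi_t^2-\varphi_t)$. Since $(\varphi_t-1)^2\ge0$, it follows that

$$w_t^2\le\sigma_t^2+2\|z_t\|^2. \tag{4}$$

**Gradient equilibrium.** We prove the following by induction on $t$: for all $i\le t$ we have $\|S_i\|<B$ and $\|z_i\|\le5$, and (1) holds for all $i<t$. The case $t=1$ is immediate.

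Assume the claim at $t$. Step 4 gives $\sigma_t^2\le26$, so (4) gives $w_t\le9$. Consequently

$$\varphi_t\le9/\varepsilon\le B/10,\qquad\delta_t\le9\lambda_t\le10^{-3}.$$

Lemma A.1 gives $\|x_t-z_t\|\le54\cdot81/A\le1/(2L)$. Thus $\|x_t\|\le6$, $\|\theta_t\|\le7$ and $\|g_t\|\le L$.

Define

$$h_t=\frac{\varphi_t}{B^2}\big(\|S_t\|^2-\|S_{t+1}\|^2\big)=\frac{\varphi_t}B\Big(\frac{2g_t^\top z_t}{w_t}-\frac{\|g_t\|^2}B\Big). \tag{5}$$

Then $|h_t|\le3\delta_t$ and $1-\|S_{t+1}\|^2/B^2=(1+h_t)/\varphi_t>0$. So $\|S_{t+1}\|<B$ and $\varphi_{t+1}=\varphi_t/(1+h_t)$.

Next, $0\le(\|z_t\|^2+\varepsilon^2)/\sigma_t^2\le\varphi_t^2$, so

$$\Big|\frac{\sigma_{t+1}}{\sigma_t}-1\Big|\le\Big|\frac{\sigma_{t+1}^2}{\sigma_t^2}-1\Big|\le\alpha\varphi_t^2\le\frac{\varphi_t}{10B}\le\delta_t. \tag{6}$$

It follows that $|w_{t+1}/w_t-1|\le6\delta_t$ and $|\lambda_{t+1}/\lambda_t-1|\le2\delta_t$. Since $z_t=-w_tS_t/B$,

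$$\|z_{t+1}-z_t\|\le|w_{t+1}-w_t|+w_tL/B\le7\delta_tw_t .$$

These three bounds give (1) at $i=t$.

It remains to bound $z_{t+1}$. If $\|z_t\|\le4$, the last display gives $\|z_{t+1}\|\le5$. Otherwise $3\le\|x_t\|\le6$. Assumption 3.1 then gives $g_t^\top x_t\ge1$, hence $g_t^\top z_t\ge1/2$. By (5),

$$h_t\ge\frac{\varphi_t}B\Big(\frac19-\frac{L^2}B\Big)\ge\frac{\varphi_t}{10B}.$$

So $\|S_{t+1}\|\le\|S_t\|$, and (6) shows that $w_{t+1}\le w_t$. Hence $\|z_{t+1}\|\le\|z_t\|$, which completes the induction.

**Smoothness.** Let $\zeta_t=\|z_t\|^2/\sigma_t^2$, so that $\alpha\zeta_t\le1$. Step 4 gives $\sigma_{t+1}^2/\sigma_t^2\ge(1-\alpha)(1+\alpha\zeta_t)$, and therefore

$$\log(\sigma_{t+1}^2/\sigma_t^2)\ge-2\alpha+\alpha\zeta_t/2 .$$

Sum over $t$ and use $\sigma_{T+1}^2/\sigma_1^2\le26/\varepsilon^2\le B^2$. This gives $\sum\zeta_t\le4T+4B^2\log^2B$. By (4), $\varphi_t^2\le1+2\zeta_t$. Lemma A.1 now yields

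$$\sum_{t=1}^T\|\Delta^2v_t\|\le\frac{55AL^2}{B^2}\sum_{t=1}^T\varphi_t^2\le55AL^2\Big(\frac{9T}{B^2}+8\log^2B\Big).$$

The first difference of the uniform distribution on $m$ consecutive integers has $\ell_1$ norm $2/m$. Since $\Delta^kx=(\Delta^{k-2}K)*(\Delta^2v)$, we get

$$\sum_{t=1}^T\|\Delta^kx_t\|\le(2/m)^{k-2}\sum_{t=1}^T\|\Delta^2v_t\| .$$

Finally, $\sum\|\Delta^kb_t\|\le2^{k-1}\sum\|\Delta b_t\|\le C\log T$. Adding these proves the smoothness bound.

**Regret.** We verify (2). Summing step 4 and using $\sigma_{T+1}\ge\sigma_1$ gives $\sum\sigma_t^2\le\sum\|z_t\|^2+\varepsilon^2T$. Combined with (4), this is the second inequality in (2).

For the first, note that $h_t\le\log(1+h_t)+h_t^2$ and $L^2\sigma_t\varphi_t^2/B=L\lambda_tw_t^2$. So (5) gives

$$g_t^\top z_t=\frac{B\sigma_t}2h_t+\frac{w_t\|g_t\|^2}{2B}\le\frac{B\sigma_t}2\log\frac{\varphi_t}{\varphi_{t+1}}+5L\lambda_tw_t^2 .$$

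Sum by parts, using $\varphi_1=1$, the bounds $1\le\varphi_t\le B$, and (6):

$$\frac B2\sum_{t=1}^T\sigma_t\log\frac{\varphi_t}{\varphi_{t+1}}\le\frac B2\sum_{t=1}^T(\sigma_{t+1}-\sigma_t)\log\varphi_{t+1}\le\sum_{t=1}^T\frac{\sigma_t\varphi_t^2}{2B}\le\sum_{t=1}^TL\lambda_tw_t^2 .$$

Since $\lambda_t\le1/A$, this proves (2). Lemma A.2 with $N_0=0$ gives (3), and so far only Assumption 3.1 has been used. Under Assumption 3.2, the left side of (3) is at least $\mathrm{Reg}_T(u)$. ∎

### A.4 Proof of Corollary 3.4

If $u\in U$ and $|x|\ge3$, then $g_t(u+x)$ has the sign of $x$ and magnitude at least $1$. So Assumption 3.1 holds. The gradient bound, the smoothness bound and (3) therefore hold on every sequence.

The quantity $\ell_t(u)-\ell_t(\theta)-g_t(\theta)(u-\theta)$ is nonnegative, and equals $|y_t-u|/\kappa$ when $y_t$ lies strictly between $u$ and $\theta$. For $|u|\le1/2$ and $|\theta|\le7$, its conditional expectation is thus at least

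$$\frac\nu2\min\{|\theta-u|,1/2\}^2\ge\frac\nu{450}(\theta-u)^2 .$$

So Assumption 3.2 holds in conditional expectation. Since $\theta_t$ is determined by the past, taking expectations in (3) proves the regret bound. ∎

## B Proofs for Section 4

For both losses, a round with $y_t=0$ contributes a nonnegative amount to $\mathrm{Reg}_T(0)$. We use such rounds to pad sequences to length $T$.

### B.1 Smooth paths are predictable

**Lemma B.1.** *Let $I=\{a,\dots,a+m-1\}$. Let $P$ be the polynomial of degree less than $k$ that agrees with $\theta_t$ at $t=a-k+1,\dots,a$. Then*

$$\sum_{t\in I}|\theta_t-P(t)|\le(m-1)^k\sum_{t\in I}|\Delta^k\theta_t| .$$

*Proof.* Let $e_t=\theta_t-P(t)$. For $0\le j<k$ we have $\Delta^je_a=0$, so

$$\sum_{t\in I\setminus\{a\}}|\Delta^je_t|\le(m-1)\sum_{t\in I\setminus\{a\}}|\Delta^{j+1}e_t| .$$

Iterate this and use $\Delta^ke=\Delta^k\theta$. ∎

The polynomial $P$ is determined before $y_a$ is revealed. Suppose that $y_t=\xi$ throughout $I$, where $\xi$ is a fresh uniform random sign. Then $\mathbb E[\xi P(t)]=0$, and hence

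$$\mathbb E\Big[\xi\sum_{t\in I}\theta_t\Big]\le(m-1)^k\,\mathbb E\sum_{t\in I}|\Delta^k\theta_t|. \tag{7}$$

### B.2 Proof of Theorem 4.1

Split the first $N=Jm\ge T/2$ rounds into $J=\lfloor T/m\rfloor$ blocks. On block $j$, let $y_t=\xi_j$, where the $\xi_j$ are independent uniform signs. Let $\Theta_j$ be the sum of $\theta_t$ over block $j$, and let $Z_j$ be the gradient sum at its start. Then $Z_{j+1}=Z_j+\Theta_j-m\xi_j$. By (7),

$$\sum_j\mathbb E[\xi_j\Theta_j]\le(m-1)^ksT. \tag{8}$$

First take $m=\lceil4B\rceil$. Then

$$\mathbb E[\xi_j\Theta_j]=m+\mathbb E[\xi_j(Z_{j+1}-Z_j)]\ge m-2B\ge m/2 .$$

So (8) gives $T/4\le(4B)^ksT$, which is the first claim.

Now take $m\le B$, and let $V^2=N^{-1}\sum_{t\le N}\mathbb E\theta_t^2$. Then $\sum_j\mathbb E\Theta_j^2\le Jm^2V^2$. We also have $\mathbb E[Z_j\xi_j]=0$ and $(\Theta_j-m\xi_j)^2\ge m^2/2-\Theta_j^2$. By Cauchy–Schwarz,

$$B^2\ge\mathbb EZ_{J+1}^2=\sum_j\mathbb E\big[2Z_j\Theta_j+(\Theta_j-m\xi_j)^2\big]\ge Jm^2\Big(\frac12-V^2-\frac{2BV}m\Big).$$

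Since $Jm^2\ge4B^2$, we obtain $V^2+2BV/m\ge1/4$. This forces $V\ge m/(9B)$, because $1/81+2/9<1/4$. Using (8),

$$rT\ge\frac{NV^2}2-\sum_j\mathbb E[\xi_j\Theta_j]\ge\frac{m^2T}{324B^2}-(m-1)^ksT .\qquad∎$$

### B.3 Proof of Theorem 4.2

**Reduction.** The map $y\mapsto(\theta(y)-\theta(-y))/2$ removes the offsets $c_t$. By convexity it keeps the bounds on $S_t$, $\mathrm{Reg}_T(0)$ and $\mathrm{Pen}_T^k$. So we may assume $\theta=Hy$. Padding with zeros shows that $\mathrm{Reg}_n(0)\le rT$ for every $n\le T$.

Apply $H$ to $y_t=e^{\mathrm i\omega t}$. Treating real and imaginary parts separately, we get, for all $n\le T$,

$$\Big|\sum_{t\le n}(y_t-\theta_t)\Big|\le2B,\qquad\sum_{t\le n}\big(|y_t-\theta_t|^2-1\big)\le4rT,\qquad\sum_{t\le T}|\Delta^k\theta_t|\le2sT. \tag{9}$$

Let $p_t=\binom{T-t+k}k\big/\binom{T+k}{k+1}$ for integers $t\le T$, and $p_t=0$ for $t>T$. These weights are nonincreasing, sum to one over $1\le t\le T$, and satisfy $p_1\le(k+1)/T$. Moreover, $|\Delta^lp_t|\le CT^{-1-l}$ for $t\ge1$ and $0\le l\le k$.

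Define

$$F(\omega)=\sum_{t=1}^Tp_te^{-\mathrm i\omega t}(y_t-\theta_t).$$

Since $H$ is strictly lower triangular, $F$ is a polynomial in $e^{-\mathrm i\omega}$ with real coefficients and constant term $1$. Jensen's formula gives

$$\int_0^\pi\log|F(\omega)|\,d\omega\ge0. \tag{10}$$

Each inequality in (9) gives an upper bound on the integrand.

**Budget.** Summation by parts gives $|F(\omega)|\le2B(\omega+p_1)\le2B\omega+1/2$. Since $\log x\le x-1$,

$$\int_0^{1/(4B)}\log|F(\omega)|\,d\omega\le-\frac1{16B}.$$

**Regret.** By Cauchy–Schwarz and summation by parts,

$$|F(\omega)|^2\le\sum_{t=1}^Tp_t|y_t-\theta_t|^2\le1+4rTp_1 .$$

So $\log|F(\omega)|\le2(k+1)r$.

**Smoothness.** Let $a_n=\binom{n+k-1}{k-1}$ for $n\ge0$, and $a_n=0$ for $n<0$. Then $\Delta^ka$ is the unit impulse at zero. Since $\theta_t=0$ for $t\le1$, we have $\theta_t=\sum_{j=1}^ta_{t-j}\Delta^k\theta_j$. Thus

$$1-F(\omega)=\sum_{j=1}^T\Delta^k\theta_j\sum_tf^{(j)}_te^{-\mathrm i\omega t},\qquad f_t^{(j)}=p_ta_{t-j}.$$

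The discrete Leibniz rule reads

$$\Delta^kf_t^{(j)}=\sum_{l=0}^k\binom kl(\Delta^lp)_t\,(\Delta^{k-l}a)_{t-l-j},$$

and this vanishes unless $j\le t\le T+k$. The term $l=0$ is nonzero only at $t=j$, where it is at most $C/T$. Each term with $l\ge1$ is at most $CT^{-1-l}\,T^{l-1}$ in magnitude. Hence $\sum_t|\Delta^kf^{(j)}_t|\le C/T$.

Taking $k$ differences multiplies a Fourier transform by $(1-e^{-\mathrm i\omega})^k$. So for $0<\omega\le\pi$,

$$\log|F(\omega)|\le|1-F(\omega)|\le Cs\,\omega^{-k}.$$

**Conclusion.** In (10), use the budget bound for $\omega\le1/(4B)$ and the other two bounds elsewhere. This gives

$$\frac1{16B}\le C\int_0^\pi\min\{r,s\omega^{-k}\}\,d\omega\le C\min\big\{\pi r,\ 2r^{1-1/k}s^{1/k}\big\},$$

which proves both claims. ∎

### B.4 Proof of Theorem 4.3

Use $\lfloor T/m\rfloor$ blocks of length $m$. For the block $I$ starting at $a$, let $P$ be as in Lemma B.1 and put $\bar\theta=-S_a/(2B)\in[-1/2,1/2]$. Set $g^*=1-\tau$ if $\sum_{t\in I}(P(t)-\bar\theta)\ge0$, and $g^*=-\tau$ otherwise.

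The algorithm is deterministic, so $y_t$ may depend on $\theta_t$. We arrange that

$$g_t=\begin{cases}1-\tau,&\theta_t\ge1,\\ g^*,&|\theta_t|<1,\\ -\tau,&\theta_t\le-1.\end{cases}$$

The value $1-\tau$ is produced by $y_t=-1$, and the value $-\tau$ by $y_t=1$. In every case $\ell_t$ is affine between $0$ and $\theta_t$, so the regret of the round against zero is $g_t\theta_t$.

Let $N$ count the rounds of $I$ with $g_t\ne g^*$, and let $G=\sum_{t\in I}g_t$. On each of these $N$ rounds, $(g_t-g^*)(\theta_t-\bar\theta)\ge1/2$. By the choice of $g^*$,

$$\sum_{t\in I}g_t(\theta_t-\bar\theta)\ge\frac N2-\sum_{t\in I}|\theta_t-P(t)| .$$

Also,

$$\sum_{t\in I}g_t\bar\theta=\frac{G^2-(S_{a+m}^2-S_a^2)}{4B}.$$

Since $|G|\ge\kappa m-N$, either $N\ge\kappa m/2$ or $|G|\ge\kappa m/2$. As $m\le B$, both cases give $N/2+G^2/(4B)\ge\kappa^2m^2/(16B)$.

Add the two displays, sum over the at least $T/(2m)$ blocks, and apply Lemma B.1:

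$$rT\ge\frac{\kappa^2mT}{32B}-\frac B4-(m-1)^ksT .$$

The hypothesis on $T$ gives $B/4\le\kappa^2T/(64B)$, and the theorem follows. ∎

### B.5 Proof of Proposition 4.4

Let $\eta=2/B$, so that $\eta km\le1/8$. We show by induction that $\eta|S_t|\le2$ and $|g_t|\le4$.

Suppose that $\eta|S_t|\le2$ and that $|g_i|\le4$ for $i<t$. Then $|\theta_t+\eta S_t|\le4\eta km\le1/2$. So $|\theta_t|\le5/2$ and $|g_t|\le4$. If $\eta|S_t|\le3/2$, then $\eta|S_{t+1}|\le3/2+4\eta\le2$. Otherwise $|\theta_t|>1$, and both $\theta_t$ and $g_t$ have the sign opposite to $S_t$. As $|g_t|\le4\le|S_t|$, we get $|S_{t+1}|\le|S_t|$. This proves the budget bound.

Next, $-\sum g_tS_t=\frac12\big(\sum g_t^2-S_{T+1}^2\big)\le8T$. By convexity,

$$\mathrm{Reg}_T(u)\le\sum_{t=1}^Tg_t(\theta_t-u)\le8\eta T+16\eta kmT+B .$$

Finally, $\Delta^k\theta=-\eta(\Delta^{k-1}K')*(\Delta S)$, so $|\Delta^k\theta_t|\le4\eta(2/m)^{k-1}$. ∎

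### B.6 Proof of Corollary 4.5

With $C$ large and $c$ small, the stated ranges are nonempty only for large $B$. So $T\ge B^{k+1}$ meets the horizon conditions of Theorems 4.1–4.3. It also gives $\log T/T\le CB^{-k}$ and $\log^2B/T\le CB^{-2}$.

For the upper bound in part 1, apply Theorem 3.3 with $m=\lfloor c'B\sqrt r\rfloor$, for a small constant $c'$. For the lower bound, apply Theorem 4.1 with $m=\lceil36B\sqrt r\rceil$. It gives $s\ge3r/(36B\sqrt r)^k$.

The upper bounds in parts 2 and 3 follow from Proposition 4.4 with $m=\lfloor c'Br\rfloor$. The lower bound in part 2 is Theorem 4.2. For part 3, Theorem 4.3 with $m=\lceil128Br/\kappa^2\rceil$ gives $s\ge r/(128Br/\kappa^2)^k$.

The final claim follows from Theorem 4.2, and from Theorems 4.1 and 4.3 with $m=1$. ∎

### B.7 Proof of Theorem 4.6

Both halves use the potential $\Phi(S)=\varepsilon n\cosh(\|S\|/n)$, with different choices of $\varepsilon$ and $n$.

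**Upper bound.** Take $\varepsilon=\sqrt{r/2}$ and $n=B/\log(11/\varepsilon)$. The range of $r$ ensures $\varepsilon\le1$ and $\varepsilon n\ge2AL$. Modify Algorithm 1, with $k=2$ and $m=1$, as follows. Drop step 4, use $N_0=n^2$ in step 5 as in Lemma A.2, and replace step 1 by

$$z_t=-\nabla\Phi(S_t),\qquad w_t=\varepsilon\cosh(\|S_t\|/n),\qquad\lambda_t=\frac L{nw_t},\qquad\beta_t=1-A\lambda_t .$$

Then $w_t^2=\varepsilon^2+\|z_t\|^2$ and $\lambda_t\le1/(2A)$.

We show by induction that $\|z_t\|\le5$ and that (1) holds for $i<t$. Given this up to $t$, we have $w_t\le9$. Exactly as in Appendix A.3, it follows that $\|x_t-z_t\|\le1/(2L)$ and $\|g_t\|\le L$.

On the segment from $S_t$ to $S_{t+1}$, the function $\cosh(\|S\|/n)$ stays within a factor $e^{L/n}$ of its initial value. Also, $\|\nabla^2\Phi(S)\|\le(\varepsilon/n)\cosh(\|S\|/n)$, which is at most $2w_t/n$ on this segment. So $\|z_{t+1}-z_t\|\le2\lambda_tw_t^2$, and the relative changes in $w_t$ and $\lambda_t$ are at most $2L/n\le18\lambda_t$. This gives (1) at $i=t$.

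If $\|z_t\|\le4$, then $\|z_{t+1}\|\le5$. Otherwise $g_t^\top z_t\ge1/2$, as in Appendix A.3, and so $g_t^\top S_t\le-\|S_t\|/10$. In this case $\|S_t\|\ge n\ge5L^2$. Thus $\|S_{t+1}\|\le\|S_t\|$ and $\|z_{t+1}\|\le\|z_t\|$. This completes the induction.

The three guarantees now follow.

- From $\varepsilon\sinh(\|S_t\|/n)\le5$ we get $\|S_t\|\le n\log(11/\varepsilon)=B$.
- Lemma A.1 gives $\|\Delta^2v_t\|\le55AL^2/n^2$, and step 5 gives $\|\Delta^2b_t\|\le2(L+6)/(\mu n^2)$. This is the smoothness bound.
- Taylor's theorem gives $g_t^\top z_t\le\Phi(S_t)-\Phi(S_{t+1})+L\lambda_tw_t^2$. Since $\Phi$ is minimized at $S_1=0$, (2) holds. Lemma A.2 bounds the regret by $rT/2+B^2/2+C\log T\le rT$.

**Lower bound.** Take $\varepsilon=2\sqrt r$ and $n=B/\log(1/(72\varepsilon))$. The range of $r$ ensures $1\le n\le B$. Suppose, for a contradiction, that $|\Delta^2\theta_t|\le(72n)^{-2}$ for all $t$ and all sequences.

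We build a sequence block by block. If a block starts with gradient sum $S$, put $w=\varepsilon\cosh(S/n)$. Since $|S|\le B$, we have $w\le1/72$. Give the block length $m=\lceil72nw\rceil\le2n$, and set $y_t=\xi$ on it for a uniform sign $\xi$.

Let $\Theta$ be the sum of $\theta_t$ over the block, and let $D=\Theta-m\xi$ be the change in $S$. The regret $R$ of the block against zero is at least $\Theta^2/(2m)-\xi\Theta$. By (7),

$$\mathbb E[\xi\Theta]\le(m-1)^2m(72n)^{-2}\le mw^2 .$$

For $|x|\le n$ we have $\Phi''(S+x)\ge w/(3n)$. By convexity,

$$\Phi(S+D)-\Phi(S)\ge\Phi'(S)D+\frac w{6n}\min\{D^2,n^2\}.$$

Since $|\Phi'(S)|\le w$ and $\mathbb ED=\mathbb E\Theta$, we have $\mathbb E[\Phi'(S)D]\ge-\mathbb E\Theta^2/(4m)-mw^2$. Combining these bounds,

$$\mathbb E\big[R+\Phi(S+D)-\Phi(S)\big]\ge\mathbb E\Big[\frac{\Theta^2}{4m}+\frac w{6n}\min\{D^2,n^2\}\Big]-2mw^2 .$$

Now $|\Theta|+|D|\ge m$. If $|\Theta|\ge m/2$, the first term in the bracket on the right is at least $m/16\ge3mw^2$. If $|D|\ge m/2$, the second is at least $wm^2/(24n)\ge3mw^2$. Hence one of the two signs gives

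$$R+\Phi(S+D)-\Phi(S)\ge mw^2\ge4rm .$$

Choose that sign, continue until fewer than $2n$ rounds remain, and pad with zeros. Since $0\le\Phi\le n/72$ on $[-B,B]$,

$$\mathrm{Reg}_T(0)\ge4r(T-2n)-n/72>rT,$$

where we used $T\ge B^4$ and $r\ge B^{-2}$. This contradicts the regret guarantee. So some sequence has

$$\max_{t\le T}|\Delta^2\theta_t|>(72n)^{-2}\ge c\,\frac{\log^2(1/r)}{B^2}.\qquad∎$$
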